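# Differentiable Sorting Networks That Sort

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable sorting networks replace each comparator by a swap that is softened with a sigmoid function $f$. Suitable sigmoids make such a network monotonic and keep its error bounded, but neither property implies that the output is in sorted order. We determine when a sorted output can be guaranteed. For every sigmoid $f$ and every $n\ge3$, there is a network on $n$ wires whose relaxed output is always sorted if and only if $n$ is a power of two and $\liminf_{d\to\infty}d\,f(-d)>0$. The tail condition fails for the logistic function and holds for every sigmoid that yields monotonic swaps. If the error of the swap is also bounded, the least possible depth is $(\log n)^{1+o(1)}$. New networks are needed for this. The odd-even network fails for all $n\ge 3$, and with the usual sigmoids the bitonic network fails for all $n\ge8$.

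## 1 Introduction

Differentiable sorting networks [1, 2] allow a sorting step to be placed inside a model that is trained by gradient descent. Each comparator returns two convex combinations of its inputs, with weights given by a sigmoid function. Petersen et al. [1] identified sigmoids for which every output of the network is non-decreasing in every input and stays within a bounded distance of the corresponding order statistic.

In this work, we ask whether the outputs of such a network are sorted. A relaxed swap puts its own two outputs in the right order. However, it also moves them toward each other, which can undo an order that was established earlier. For example, take the optimal monotonic sigmoid of [1] at inverse temperature $1$, and the odd-even network with the swaps $(1,2),(2,3),(1,2)$. In units of $1/256$, it computes

$$(64,64,0)\mapsto(64,64,0)\mapsto(64,16,48)\mapsto(31,49,48).$$

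The relaxed median exceeds the relaxed maximum. If the outputs are used as quantiles, these quantiles cross.

One might expect that a few more layers repair this. On three wires, no network and no sigmoid does. On four wires, the answer depends on the tail of the sigmoid. With a light tail, a distant fourth value has almost no effect on three close values, and the three-wire obstruction persists. With the heavy tails that were introduced in [1] to obtain monotonicity, even a distant value moves its partner by a definite amount. We show that a network can use this effect to put all values in order.

**Contributions.** We characterize the pairs of a sigmoid and a number of wires for which some relaxed network always returns a sorted vector (Theorem 3). For error-bounded sigmoids, we construct such networks with almost optimal depth (Theorem 4). For the monotonic sigmoids of [1], we also determine exactly when the odd-even and bitonic networks have this property (Section 5).

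## 2 Related Work

Grover et al. [3] and Cuturi et al. [4] introduced relaxations of sorting based on row-stochastic matrices and on optimal transport. Blondel et al. [5] use projections onto the permutahedron. They list a sorted output among the basic properties of their operator and call it order preservation [5, Proposition 2].

Petersen et al. proposed differentiable sorting networks [2] and then studied their monotonicity and error [1]. Kim et al. [6] analyze how the softening error accumulates. They remove it by using hard swaps in the forward pass and relaxed swaps only in the backward pass. Paulus et al. [7] implement the relaxed bitonic network with further sigmoids. To our knowledge, it has not been studied which relaxed networks return sorted vectors.

Aspnes et al. [8] introduced counting networks, whose gates split an integer as evenly as possible. Aharonson and Attiya [9] showed that such networks, with two-output gates, exist only if the width is a power of two. Shi et al. [10] proved the same restriction for exact averaging by pairwise steps. Our Lemma 6 is a reduction to this divisibility argument. Klugerman and Plaxton [11] built counting networks of small depth from the AKS network and smoothing steps. Our setting differs in that a relaxed swap almost averages close values and almost exchanges distant ones, and one network has to handle every mixture of the two. For instance, the bitonic network counts [8], but its relaxation does not sort.

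**Techniques.** Exponential and hyperbolic potentials, which we use in Lemma 8, are standard in load balancing [12, 13]. The alternation between rows and columns in Lemma 14 is in the spirit of Leighton's columnsort [14].

## 3 Background: Sorting Networks

A *network* on the wires $1,\dots,n$ is a sequence of layers, and its *depth* is the number of layers. A layer consists of disjoint swaps $(i,j)$, each sending the minimum to wire $i$ and the maximum to wire $j$. A network is *standard* if always $i<j$. With hard swaps, a standard network leaves sorted (i.e., non-decreasing) vectors unchanged. Our impossibility results in Section 4 cover all networks, and our constructions are standard.

We use three classical ingredients.

- The *AKS network* [15] is a hard sorting network of depth $O(\log n)$. It can be taken to be standard [16, Section 5.3.4].
- The *butterfly* $B_n$, for $n=2^k$, applies the swaps $(i,i+n/2)$ and then $B_{n/2}$ to each half. The network $B_1$ is empty.
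- There are constants $q$ and $\gamma>0$ such that, for every power of two $m$, some union of $q$ matchings on $m$ vertices satisfies
$$\sum_{\text{edges }\{i,j\}}(u_i-u_j)^2\ \ge\ \gamma\sum_i(u_i-\bar u)^2\qquad\text{for all }u\in\mathbb R^m. \tag{1}$$
To obtain it, color the edges of a bounded-degree expander [17].

Here and below, $\bar x$ is the mean of $x$. We write $\rho(x)=\max x-\min x$ for the *range* and $\langle r\rangle=\min(r,1)$. Inequalities between vectors are coordinatewise. For $1\le p<n$, the *gap at cut $p$* is $\min_{j>p}x_j-\max_{i\le p}x_i$. A cut is *clean* if its gap is non-negative. Thus, a vector is sorted exactly when all cuts are clean.

### 3.1 Differentiable Sorting Networks

As in [1], a *sigmoid* is a continuous non-decreasing function $f:\mathbb R\to[0,1]$ with $f(x)+f(-x)=1$ and $\lim_{x\to\infty}f(x)=1$. The relaxed swap is

$$\mathit{min}_f(a,b)=af(b-a)+bf(a-b),\qquad \mathit{max}_f(a,b)=af(a-b)+bf(b-a).$$

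For $d\ge0$, let

$$h(d)=d\,f(-d),\qquad g(d)=d-2h(d)=d\,(2f(d)-1).$$

A swap that meets the difference $d=|a-b|$ returns $\min(a,b)+h(d)$ and $\max(a,b)-h(d)$. These outputs differ by $g(d)$. Note that $0\le h(d)\le d/2$ and that $g$ is non-decreasing. In the terminology of [1], the swap is *monotonic* if $h$ is non-decreasing, and *error-bounded* if $h$ is bounded.

The relaxation of a network $N$ computes $N_f(x)=\mathbf P(x)x$, where $\mathbf P(x)$ is doubly stochastic and continuous in $x$ [1, Lemma 3]. We will often use two facts.

**(F1)** Swaps within a set of wires preserve the sum of the values on these wires and keep the values inside the interval that they spanned.

**(F2)** If $h(d)\le\epsilon$ for all differences $d$ that occur, then after $\ell$ layers the relaxed and the hard network differ by at most $\epsilon\ell$ on every wire. This is [1, Theorem 9]. It holds because a hard layer is non-expansive in the maximum norm.

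## 4 Differentiable Sorting Networks That Sort

We first state the results and prove the necessary conditions. Sections 4.2 to 4.4 construct the networks, and Section 4.5 applies the results to specific sigmoids.

### 4.1 Theory

**Definition 1 (Sorting under a Sigmoid).** A network $N$ *sorts under $f$* if $N_f(x)$ is sorted for every $x\in\mathbb R^n$.

This property does not depend on the inverse temperature $\beta$. Replacing $f(x)$ by $f(\beta x)$ turns $N_f(x)$ into $N_f(\beta x)/\beta$ and $h(d)$ into $h(\beta d)/\beta$.

**Definition 2 (Heavy Tail).** A sigmoid is *heavy-tailed* if $\liminf_{d\to\infty}h(d)>0$.

**Theorem 3 (Characterization).** *Let $f$ be any sigmoid and $n\ge3$. Some network on $n$ wires sorts under $f$ if and only if $n$ is a power of two and $f$ is heavy-tailed.*

**Theorem 4 (Depth).** *Let $f$ be heavy-tailed and error-bounded, and let $n\ge4$ be a power of two. Some network of depth*

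$$\log_2 n\cdot 2^{O(\sqrt{\log\log n})}=(\log n)^{1+o(1)}$$

*sorts under $f$, where the implied constant depends only on $f$. Every network that sorts under $f$ has depth at least $\log_2 n$.*

**Corollary 5 (Monotonic Swaps).** *If $f$ yields monotonic swaps, then some network on $n$ wires sorts under $f$ if and only if $n$ is a power of two.*

*Proof.* The function $h$ is non-decreasing and positive for small $d>0$, so $f$ is heavy-tailed. Apply Theorem 3. The cases $n\le2$ are trivial. ∎

The restriction on $n$ comes from inputs that are almost equal.

**Lemma 6 (Number of Wires).** *Suppose that a relaxed network of depth $\ell$, followed by a fixed permutation of the wires, maps every $x\in[-1,1]^n$ to a sorted vector. Then every entry of $\mathbf P(0)$ is $1/n$, and $n$ divides $2^\ell$.*

*Proof.* Let $\Pi$ be the permutation and $A=\Pi\mathbf P(0)$. For every $x\in\mathbb R^n$ and all small $\tau>0$, the vector $\Pi\mathbf P(\tau x)x$ is sorted. By continuity, $Ax$ is sorted. The same holds for $-x$, so $Ax$ is constant. Hence all rows of $A$ are equal. As the column sums are $1$, all entries are $1/n$. Finally, $\mathbf P(0)$ is a product of $\ell$ matrices with entries in $\{0,\frac12,1\}$, so its entries are integer multiples of $2^{-\ell}$. ∎

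The restriction on $f$ comes from three close inputs that are far from all others.

**Lemma 7 (Light Tails).** *If $f$ is not heavy-tailed and $n\ge3$, then no network on $n$ wires sorts under $f$.*

*Proof.* Suppose that $N$ sorts under $f$. Choose $L_j\to\infty$ with $h(L_j)\to0$. Fix $v\in[-1,1]^3$ and consider the inputs $(v,2L_j,\dots,2L_j)$. Call the first three values low and the others high.

We compare the true run with an idealized run, in which a swap of two low values is relaxed and every other swap is hard. In the idealized run, the positions of the low values do not depend on $v$ or $j$. The low outputs, read in the order of the wires, are therefore obtained from $v$ by a fixed relaxed three-wire network followed by a fixed permutation.

By induction over the swaps, the difference between the two runs tends to zero as $j\to\infty$. For two low values, this is continuity. For two high values, it is (F1). A low and a high value have distance $d\in[L_j,3L_j]$ for large $j$, and then $h(d)\le3L_jf(-L_j)=3h(L_j)\to0$.

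The true outputs are sorted, so the idealized low outputs are sorted for every $v$. This contradicts Lemma 6, because $3$ does not divide a power of two. ∎

These two lemmas prove the necessity in Theorem 3 and the lower bound in Theorem 4.

**Discussion.** A hard sorting network orders the values up to the error in (F2), but further layers create further errors. Our constructions remove this error in a different way. We first create a small difference between the *means* of two neighboring groups of wires. We then mix each group internally until the groups no longer overlap. By (F1), later swaps inside the groups cannot undo this separation.

### 4.2 Mixers

In Sections 4.2 to 4.4, $f$ is heavy-tailed, and implied constants may depend on $f$. Then $f(-d)>0$ for all $d$. Thus $h(d)\ge f(-1)d$ on $[0,1]$, and $h$ has a positive infimum on $[1,\infty)$. We fix $c\in(0,\frac12]$ with

$$h(d)\ge c\langle d\rangle\qquad\text{for all }d\ge0. \tag{2}$$

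A network of fixed depth cannot bring arbitrarily distant values close to their mean. It will suffice to have a one-sided bound in terms of any vector that dominates the input.

**Lemma 8 (Mixing).** *For every power of two $m$ and every $T\ge1$, there is a standard network $M_{m,T}$ on $m$ wires, of depth $O(T+\log m)$, with the following property. If $y$ is its relaxed output on $x$, then for every $z\in\mathbb R^m$,*

$$x\le z\ \Longrightarrow\ \max y\le\bar z+e^{-T}\sinh\rho(z),$$
$$x\ge z\ \Longrightarrow\ \min y\ge\bar z-e^{-T}\sinh\rho(z).$$

*Proof.* The network repeats a *round* that consists of the $q$ matchings in (1). A *move* replaces two values $s\pm a$, where $a\ge0$, by $s\pm a'$ in either order, where $0\le a'\le a-c\langle2a\rangle$. We first show that arbitrary moves along these matchings bring $z$ close to its mean. Assume $\bar z=0$, and put $u_i=\sinh z_i$ and $\Phi=\sum_iu_i^2$.

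*One move.* On $(0,a]$ we have $(\log\sinh)'=\coth\ge\max(1,1/a)$. Hence $\sinh a'\le e^{-c}\sinh a$. The pair contributes $\cosh(2s)\cosh(2a)-1$ to $\Phi$, and $|u_i-u_j|=2\cosh s\,\sinh a$. The move therefore decreases $\Phi$ by

$$2\cosh(2s)\,(\sinh^2a-\sinh^2a')\ \ge\ \tfrac12(1-e^{-2c})(u_i-u_j)^2\ \ge\ \tfrac c2(u_i-u_j)^2. \tag{3}$$

*One round.* Let $u=u^0,\dots,u^q$ be the successive vectors in a round. Let $W_l$ be the sum of $(u^{l-1}_i-u^{l-1}_j)^2$ over the $l$-th matching, and let $W=\sum_lW_l$. In a move, each entry stays between the two old values, so $\|u^l-u^{l-1}\|_2^2\le2W_l$. By Cauchy–Schwarz, $\|u^l-u\|_2^2\le2qW$. With (1), this gives

$$\gamma\sum_i(u_i-\bar u)^2\ \le\ 3\sum_{l=1}^q\big(W_l+\|u^{l-1}-u\|_2^2\big)\ \le\ 9q^2W. \tag{4}$$

*Comparison with $\Phi$.* We claim that $\Phi\le5\sum_i(u_i-\bar u)^2$. This is clear if $\bar u=0$. By symmetry, let $\bar u=\sinh s$ with $s>0$. Every real $v$ satisfies

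$$|\sinh v-\sinh s|\ \ge\ |v-s|\,\frac{\sinh s}{2s}.$$

For $v\ge0$, this follows from convexity. For $-s\le v<0$, it follows from $|v-s|\le2s$. For $v<-s$, it follows from $\sinh|v|\ge|v|\sinh(s)/s$. Averaging over $v=z_i$ and using $\bar z=0$ gives $\frac1m\sum_i|u_i-\bar u|\ge\bar u/2$. Thus $m\bar u^2\le4\sum_i(u_i-\bar u)^2$, which proves the claim.

By (3), (4) and the claim, each round decreases $\Phi$ by at least $c\gamma\Phi/(90q^2)$. Initially, $\Phi\le m\sinh^2\rho(z)$. As $|z_i|\le|u_i|$, after $O(T+\log m)$ rounds every entry is within $e^{-T}\sinh\rho(z)$ of the mean, where $\rho(z)$ is the initial range.

*Domination.* It remains to choose the moves on $z$ so that $x\le z$ is maintained while the network acts on $x$. The function

$$U(a,b)=\max(a,b)-c\langle|a-b|\rangle$$

is non-decreasing in both arguments and is at least $(a+b)/2$. Suppose that a swap turns $(x_i,x_j)$ into $x_i'\le x_j'$. Put

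$$s=\tfrac12(z_i+z_j),\qquad z_j'=\max(x_j',s),\qquad z_i'=2s-z_j'.$$

By (2), $x'_j\le U(x_i,x_j)\le U(z_i,z_j)$. Hence $s\le z_j'\le U(z_i,z_j)$, so this is a move. Clearly $z_j'\ge x_j'$. Moreover, $z_i'=\min(2s-x_j',s)\ge x_i'$, because $x_i'+x_j'\le2s$ and $x_i'\le x_j'$. This proves the first implication. The second follows by negating all values and exchanging the roles of $i$ and $j$. ∎

We apply Lemma 8 with $z=x$, or with $z$ obtained by clipping $x$ to an interval.

**Lemma 9 (Separation).** *Let $x,y\in\mathbb R^m$ be the values on two disjoint groups of wires, each with range at most $r$. Suppose that*

- *$x\le y$, and $y_i-x_i\ge\delta$ for some $i$, where $0\le\delta\le1$;*
- *$\max x\le\mu+E$ and $\min y\ge\mu-E$ for some $\mu$ and some $E\ge0$.*

*After applying $M_{m,T}$ to each group, the new values satisfy*

$$\min y'-\max x'\ \ge\ \frac\delta m-2e^{2E+2-T}\langle r\rangle.$$

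*Proof.* Let $\phi$ clip to $[\mu-E-1,\mu+E+1]$. Then $x\le\phi(x)\le\phi(y)\le y$. If $x_i$ or $y_i$ is changed by clipping, then $\phi(y_i)-\phi(x_i)\ge1$. In either case, the means of $\phi(y)$ and $\phi(x)$ differ by at least $\delta/m$. Both clipped vectors have range at most $r'=\min(r,2E+2)$, and $\sinh r'\le e^{2E+2}\langle r\rangle$. Apply Lemma 8 with $z=\phi(x)$ and with $z=\phi(y)$. ∎

### 4.3 Halvers

A *halver* is a standard network whose relaxed output always has a clean middle cut. The difficulty in building one is that a swap turns a small difference $d$ into $g(d)$, which can be arbitrarily small compared to $d$. Mixing for a fixed time cannot compensate for this. The butterfly can, because it shrinks the range by the same function $g$.

Let $n=2^k$. A *block* is a set of at least two wires on which one of the recursive copies of the butterfly acts. For a block $Q$, let $2\lambda_Q(y)$ be the mean of $y$ on the upper half of $Q$ minus the mean on the lower half. Every vector satisfies

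$$y_i=\bar y+\sum_{Q\ni i}\pm\lambda_Q(y). \tag{5}$$

The sum has $k$ terms, and the sign is positive when $i$ lies in the upper half of $Q$.

**Lemma 10 (Butterfly).** *Let $y$ be a relaxed output of $B_n$.*

*(i) $\lambda_Q(y)$ is the average of $g(d)/2$ over the differences $d$ met by the swaps that join the two halves of $Q$. In particular, $\lambda_Q(y)\ge0$.*

*(ii) $\rho(y)\le2k\max_i|y_i-y_{n+1-i}|$.*

*Proof.* (i) This holds directly after these swaps, and later swaps preserve the sum on each half of $Q$.

(ii) Let $y^*$ and $Q^*$ be the mirror images of $y$ and $Q$ under $i\mapsto n+1-i$. Then
$$0\le\lambda_Q(y)\le\lambda_Q(y)+\lambda_{Q^*}(y)=\lambda_Q(y-y^*)\le\|y-y^*\|_\infty.$$
Now use (5). ∎

**Lemma 11 (Halvers).** *Let $n=2^k$. (i) There is a halver on $n$ wires. (ii) If $f$ is error-bounded, there is one of depth $O(k)$.*

*Proof.* For $k=1$, a single swap suffices. We prove (ii) here. Part (i), which also covers unbounded error, is proved in Supplementary Material A.

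Rescale so that $h\le1$, and let $m=n/2$. The network has four stages.

1. Apply the AKS network.
2. Apply $B_n$.
3. Apply the swaps $(i,n+1-i)$ for $i\le m$.
4. On each half, apply $M_{m,T}$, then $B_m$, and then $M_{m,T}$ again.

With hard swaps, stages 1 to 3 return the sorted input. Let $E=O(k)$ be their depth, and let $\mu$ be a median of the input. By (F2), after stage 3 the lower half is at most $\mu+E$ and the upper half is at least $\mu-E$.

Let $d$ be the largest difference met in stage 3. After this stage, all pairs $(i,n+1-i)$ are in order, and one of them differs by $g(d)$. We distinguish two cases.

*Case $g(d)\ge1$.* If $T\ge2E+2+\ln(2m)$, Lemma 9 with $\delta=1$ shows that the middle cut is clean after the first mixer. By (F1), it stays clean.

*Case $g(d)<1$.* Then $d=g(d)+2h(d)<3$. By Lemma 10(ii) and (F1), the range after stage 3 is at most $2kd\le6k$. We use Lemma 8 with $z=x$ and the inequality $\sinh r\le re^r$. For a sufficiently large $T=O(k)$, the three parts of stage 4 act as follows.

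- After the first mixer, each half has range at most $2e^{-T}\sinh(2kd)\le4ke^{6k-T}d\le d$.
- The butterflies then meet only differences of at most $d$. By Lemma 10(i) and (5), each half afterward has range at most $kg(d)\le k$.
- After the second mixer, every entry is within $ke^{k-T}g(d)\le g(d)/(2m)$ of the mean of its half.

The upper mean exceeds the lower mean by at least $g(d)/m$ after stage 3, and stage 4 does not change these means. Hence the middle cut is clean. ∎

*Proof of Theorem 3.* Necessity was shown in Lemmas 6 and 7. For sufficiency, apply a halver and recurse on both halves. By (F1), each cut stays clean once the recursion has treated it. ∎

### 4.4 Finishers

From now on, $f$ is also error-bounded, and we rescale so that $h\le1$. Recursive halving gives depth $O(\log^2n)$. To improve on this, we clean many cuts at once. This requires networks that leave positive gaps. We ask for such gaps only at even cuts, since the last swaps of a network may leave their own outputs almost equal.

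**Definition 12 (Finisher).** A *$t$-finisher* is a standard network on $n=2^k\ge4$ wires, of depth at most $t$, with the following property. For every input $x$ with a clean middle cut, the relaxed output is sorted and has gap at least $e^{-t}\langle\rho(x)\rangle$ at every even cut.

If the middle cut of $x$ is clean, the means of the two halves differ by at least $2\rho(x)/n$. By (F1), this implies:

**(F3)** If the middle cut of $x$ is clean, then after any swaps within the halves it is still clean, and the range is at least $2\rho(x)/n$.

**Lemma 13 (Existence of Finishers).** *For every $k\ge2$, there is a $t$-finisher on $2^k$ wires for some finite $t$.*

*Proof.* Let $r=\rho(x)$. Sort each half by recursive halving. By (F3), the result is sorted and has gap at least $r/n^2$ at some cut $p_0$. Now apply $2n$ layers that consist alternately of all swaps $(p,p+1)$ with $p$ even and of all those with $p$ odd, ending with $p$ odd.

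These swaps keep the vector sorted. A swap at a cut $p$ with gap $\delta$ increases the gaps at the neighboring cuts by $h(\delta)\ge c\langle\delta\rangle$. The gap at $p_0$ does not decrease before the first swap at $p_0$. From that layer on, we can follow a walk on $\{1,\dots,n-1\}$, with one step per layer, from $p_0$ to any given even cut. The final gap at that cut is therefore at least $c^{2n}\langle r\rangle/n^2$. ∎

Let $t(k)$ be the least integer $t$ such that $t$-finishers exist on $2^i$ wires for all $2\le i\le k$. This function is non-decreasing.

**Lemma 14 (Recursion).** *There is a constant $C\ge1$ such that, for all $3\le j<k$,*

$$t(k)\le t(k-j+2)+C\,(k+t(j)).$$

*Proof.* The right-hand side is non-decreasing in $k$ and is at least $t(j)$. It therefore suffices to construct a finisher on $n=2^k$ wires. Divide the wires into $2^j$ consecutive *columns* of $w=2^{k-j}$ wires each. The $i$-th *row* consists of the $i$-th wire of every column. The network has four stages.

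1. Apply the AKS network to each half.
2. Apply a $t(j)$-finisher to each row.
3. Group the columns into consecutive pairs, and apply $M_{2w,T}$ to each pair.
4. Group the columns into consecutive quadruples, and apply a $t(k-j+2)$-finisher to each quadruple.

Let the input have a clean middle cut and range $r$. By (F3), after stage 1 some number separates the two halves, and some entry has distance at least $r/n$ from this number. Thus every row has a clean middle cut, and some row has range at least $r/n$. After stage 2, every row is sorted, and one row has gap at least

$$\delta=e^{-t(j)}\langle r\rangle/n$$

at each of its even cuts.

With hard swaps, stages 1 and 2 return the sorted input. Their depth is $E=O(k)+t(j)$. By (F2), for each cut there is a number $\mu$ such that all values below the cut are at most $\mu+E$ and all values above it are at least $\mu-E$.

Consider two neighboring pairs of columns, and match each wire of the lower pair with the wire $2w$ positions above it. Matched wires lie in the same row, with an even cut of that row between them. Hence Lemma 9 applies with $m=2w\le n$. We choose

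$$T=2E+2+t(j)+\ln(4n^2)=O(k+t(j)).$$

After stage 3, every cut between two pairs of columns then has gap at least $\delta/n-\delta/(2n)=\delta/(2n)$.

In particular, each quadruple has a clean middle cut and range at least $\delta/(2n)$. Stage 4 sorts each quadruple and, by (F1), does not decrease the gaps between quadruples. The output is thus sorted, and every even cut has gap at least

$$e^{-t(k-j+2)}\frac{\delta}{2n}=e^{-t(k-j+2)-t(j)}\frac{\langle r\rangle}{2n^2}.$$

The total depth is at most $t(k-j+2)+O(k+t(j))$. Both requirements of Definition 12 hold with the claimed parameter. ∎

*Proof of Theorem 4.* The lower bound is in Lemma 6. A halver followed by a finisher sorts under $f$ and has depth $O(k)+t(k)$. It remains to bound $t(k)$.

Put $\theta(s)=t(s+2)$. Lemma 14 states that $\theta(s)\le\theta(s-u)+C(s+2+\theta(u))$ for $1\le u<s$. Let $b\ge2$ be an integer. Applying this inequality to $s=bu,(b-1)u,\dots,2u$ gives

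$$\theta(bu)\le Cb\,(2bu+\theta(u)).$$

The numbers $a_l=\theta(b^l)/b^l$ therefore satisfy $a_{l+1}\le C(a_l+2b)$. By induction, $a_l+2b\le(C+1)^l(a_0+2b)$.

Choose $l=\lceil\sqrt{\log_2k}\rceil$ and $b=\lceil k^{1/l}\rceil$. Then $k\le b^l\le2^lk$ and $2\le b\le2^{l+1}$. Hence

$$t(k)\le\theta(b^l)\le2^lk\,(C+1)^l\,(a_0+2^{l+2})=k\,2^{O(\sqrt{\log k})}.\qquad∎$$

### 4.5 Sigmoid Functions

Table 1 lists the four sigmoids considered in [1].

| Function | $h(d)$ at $\beta=1$ | $\lim_{d\to\infty}h(d)$ | Some network sorts |
|---|---|---|---|
| Logistic $\sigma$ | $d/(1+e^d)$ | $0$ | iff $n\le2$ |
| Reciprocal $f_{\mathcal R}$ | $d/(2+4d)$ | $1/4$ | iff $n=2^k$ |
| Cauchy $f_{\mathcal C}$ | $(d/\pi)\arctan(1/d)$ | $1/\pi$ | iff $n=2^k$ |
| Optimal $f_{\mathcal O}$ | $d/2-d^2$ for $d\le\frac14$, then $\frac1{16}$ | $1/16$ | iff $n=2^k$ |

*Table 1: The tail of each sigmoid and the numbers of wires on which a sorted output can be guaranteed.*

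For $f_{\mathcal R}$, $f_{\mathcal C}$ and $f_{\mathcal O}$, the network of Theorem 4 keeps the guarantees of [1]. It is monotonic, and its matrix $\mathbf P$ is doubly stochastic. Since it is standard and begins with a hard sorting network, (F2) bounds its error by $(\log n)^{1+o(1)}/\beta$. In addition, its output is sorted for every input and every $\beta$.

## 5 Sortedness of the Classic Networks

We now turn to the two networks used in [1, 2]. The *odd-even network* swaps only neighboring wires, and no number of additional layers of this kind helps.

**Theorem 15 (Odd-Even Networks).** *For $n\ge3$, no network that consists of swaps $(p,p+1)$ sorts under any sigmoid.*

*Proof.* Let $x$ be non-increasing and non-constant. Averaging two neighbors keeps it non-increasing. It also keeps it non-constant. Otherwise, the average of the pair would equal an entry next to the pair, which forces both entries of the pair to have that value, so $x$ would be constant. Thus $\mathbf P(0)x$ is non-constant, and Lemma 6 shows that the network does not sort. ∎

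The *bitonic network* [18] recursively sorts both halves and then merges them by reversing the upper half and applying $B_n$. It passes the test of Lemma 6 but fails at higher order.

**Theorem 16 (Bitonic Networks).** *(i) If $h$ is concave and non-decreasing, the bitonic network on four wires sorts under $f$. (ii) If $f$ is differentiable at $0$ with $f'(0)=\alpha>0$, the bitonic network on $n=2^k\ge8$ wires does not sort under $f$.*

*Proof.* (i) The function $G(a)=g(2|a|)/2=|a|-h(2|a|)$ is even, convex and $1$-Lipschitz. Hence $F(a,b)=G(a+b)+G(a-b)$ is even and convex in each argument. It is therefore non-decreasing in $|a|$ and in $|b|$.

After the first layer and a common shift, the two pairs are $-p\mp u$ and $p\mp v$, with $u,v\ge0$. Put

$$s=\tfrac12(u+v),\qquad\delta=\tfrac12(v-u),\qquad\eta=\tfrac12\big(G(s+p)-G(s-p)\big).$$

The second layer produces $\delta\mp G(s+p)$ and $-\delta\mp G(s-p)$. After the third layer, the output satisfies $\hat x_1\le\hat x_2$, $\hat x_3\le\hat x_4$, and

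$$\hat x_3-\hat x_2=F(s,p)-F(\delta,\eta).$$

This is non-negative because $|\delta|\le s$ and $|\eta|\le|p|$.

(ii) Number the wires from $0$. Let $\chi_i$ be $+1$ on the wires whose $i$-th binary digit is $1$, and $-1$ on the others. Suppose that two halves of size $2^j$ enter a merge, that both have sum zero, and that they equal

$$\tau\sum_{i<j}a_i\chi_i+o(\tau)\qquad\text{and}\qquad\tau\sum_{i<j}b_i\chi_i+o(\tau)\qquad(\tau\to0^+).$$

Reversal changes the sign of every $b_i$. Since $g(d)=2\alpha d^2+o(d^2)$, every swap is an averaging step to first order. The first layer thus meets the differences $\tau|\sum_i(a_i+b_i)\chi_i|+o(\tau)$. The later layer for digit $i$ meets the differences $\tau|a_i-b_i|+o(\tau)$. By Lemma 10(i) and (5), the output of the merge is

$$\alpha\tau^2\Big(\sum_{i<j}(a_i-b_i)^2\chi_i+\chi_j\sum_{i<j}(a_i+b_i)^2\Big)+o(\tau^2). \tag{6}$$

Take a small positive multiple of $(-1,1,-1,1,-\sqrt2,\sqrt2,0,\dots,0)$ as input. After the first layer, the first four pairs have the coefficients $1,1,2,0$, up to a common factor. By (6), the next merges give the coefficient vectors $(0,4)$ and $(4,4)$, and merging these gives $(16,0,80)$. Every later merge has $b=0$ and squares the existing coefficients. In the end, $\chi_0$ has a positive coefficient and $\chi_1$ has coefficient zero. For sufficiently small inputs, wire $1$ therefore exceeds wire $2$. ∎

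The sigmoids $f_{\mathcal R}$, $f_{\mathcal C}$ and $f_{\mathcal O}$ satisfy both hypotheses. Under each of them, the bitonic network sorts exactly when $n\le4$.

## 6 Conclusion

We determined when a differentiable sorting network can guarantee a sorted output. On three or more wires, this is possible exactly when the number of wires is a power of two and the sigmoid is heavy-tailed. The tails that make a swap monotonic thus also make exact ordering possible, and for error-bounded swaps the least depth is $(\log n)^{1+o(1)}$. Our networks inherit the large constants of the AKS network, and we make no claim about their effect on training. It remains open whether depth $O(\log n)$ suffices, and what the smallest such networks are on $8$ or $16$ wires.

## References

[1] F. Petersen, C. Borgelt, H. Kuehne, and O. Deussen, "Monotonic differentiable sorting networks," *ICLR*, 2022.

[2] F. Petersen, C. Borgelt, H. Kuehne, and O. Deussen, "Differentiable sorting networks for scalable sorting and ranking supervision," *ICML*, 2021.

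[3] A. Grover, E. Wang, A. Zweig, and S. Ermon, "Stochastic optimization of sorting networks via continuous relaxations," *ICLR*, 2019.

[4] M. Cuturi, O. Teboul, and J.-P. Vert, "Differentiable ranking and sorting using optimal transport," *NeurIPS*, 2019.

[5] M. Blondel, O. Teboul, Q. Berthet, and J. Djolonga, "Fast differentiable sorting and ranking," *ICML*, 2020.

[6] J. Kim, J. Yoon, and M. Cho, "Generalized neural sorting networks with error-free differentiable swap functions," *ICLR*, 2024.

[7] A. Paulus, A. R. Geist, V. Musil, S. Hoffmann, O. Beker, and G. Martius, "SoftJAX & SoftTorch: Empowering automatic differentiation libraries with informative gradients," arXiv:2603.08824, 2026.

[8] J. Aspnes, M. Herlihy, and N. Shavit, "Counting networks," *Journal of the ACM*, vol. 41, 1994.

[9] E. Aharonson and H. Attiya, "Counting networks with arbitrary fan-out," *Distributed Computing*, vol. 8, 1995.

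[10] G. Shi, B. Li, M. Johansson, and K. H. Johansson, "Finite-time convergent gossiping," *IEEE/ACM Transactions on Networking*, vol. 24, 2016.

[11] M. Klugerman and C. G. Plaxton, "Small-depth counting networks," *STOC*, 1992.

[12] B. Ghosh et al., "Tight analyses of two local load balancing algorithms," *SIAM Journal on Computing*, vol. 29, 1999.

[13] Y. Peres, K. Talwar, and U. Wieder, "Graphical balanced allocations and the $(1+\beta)$-choice process," *Random Structures & Algorithms*, vol. 47, 2015.

[14] T. Leighton, "Tight bounds on the complexity of parallel sorting," *IEEE Transactions on Computers*, vol. C-34, 1985.

[15] M. Ajtai, J. Komlós, and E. Szemerédi, "Sorting in $c\log n$ parallel steps," *Combinatorica*, vol. 3, 1983.

[16] D. E. Knuth, *The Art of Computer Programming, Volume 3: Sorting and Searching*, 2nd ed., 1998.

[17] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bulletin of the AMS*, vol. 43, 2006.

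[18] K. E. Batcher, "Sorting networks and their applications," *AFIPS Spring Joint Computer Conference*, 1968.

## A Additional Proofs

We prove Lemma 11(i). If $h$ is unbounded, (F2) no longer bounds the overlap of the two halves uniformly in the input. The next lemma replaces that bound. Let $J(x)=\max_{i\le j}(x_i-x_j)$ be the size of the largest inversion.

**Lemma 17 (Bounded Inversions).** *For every sigmoid $f$ and every $n$, there are a network $A_n$ of swaps $(p,p+1)$ and a constant $R_n$ such that every relaxed output of $A_n$ has $J\le R_n$.*

*Proof.* A swap $(p,p+1)$ never increases $J$. Indeed, it orders its pair, it keeps both values in their old interval, and every other wire lies on the same side of both.

We use induction on $n$, with $A_1$ empty and $R_1=0$. The network $A_n$ starts with the odd-even sorting network. Then, for $p=1,\dots,n-1$ in turn, it applies $A_p$ to the first $p$ wires and $A_{n-p}$ to the remaining wires. Let $\ell$ be its depth. Since $h(d)/d\to0$, there is an $R>0$ with

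$$\ell\,\sup_{d\le r}h(d)\le\frac r{2n}\qquad\text{for all }r\ge R.$$

Let the input have range $r$. If $r<R$, the output has $J<R$. Otherwise, the sorted input has gap at least $r/n$ at some cut $p$. By (F2), this cut is clean at all times after the initial odd-even network. Directly after the step that applies $A_p$ and $A_{n-p}$ on the two sides of this cut, we thus have $J\le\max(R_p,R_{n-p})$. This bound persists, so we can take $R_n=\max(R,R_1,\dots,R_{n-1})$. ∎

*Proof of Lemma 11(i).* Let $n=2m\ge4$ be a power of two. The network has four stages.

1. Apply $B_n$.
2. Apply the swaps $(p,p+1)$ for $p=1,2,\dots,n-1$, and then for $p=n-2,\dots,1$.
3. Apply $A_n$.
4. Apply $M_{m,T}$ to each half.

*The difference of the means.* For the current vector $x$, let $s_p=\sum_{i\le p}(\bar x-x_i)$, so that $s_0=s_n=0$. After stage 1, all $s_p$ are non-negative by (5) and Lemma 10(i). A swap $(p,p+1)$ changes only $s_p$. Afterward $x_p\le x_{p+1}$, which is equivalent to

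$$s_p\ge\tfrac12(s_{p-1}+s_{p+1}). \tag{7}$$

Hence all $s_p$ remain non-negative during stages 2 and 3.

Let $r$ be the range after the ascending part of stage 2. At that time, $\max_ps_p\ge r/2$, because $\bar x-x_i=s_i-s_{i-1}$. Also, (7) gives $s_{p+1}\ge s_p/2$ for $1\le p\le n-2$. Thus $s_{n-1}\ge2^{-n}r$. After the descending part, (7) gives $\min_{1\le p<n}s_p\ge4^{-n}r$. Each swap of stage 3 decreases this minimum by a factor of at most $2$.

Let $x$ now be the vector after stage 3. Its range is at most $r$. Its upper mean exceeds its lower mean by

$$2s_m/m\ \ge\ \kappa\,\rho(x),$$

where $\kappa>0$ depends only on $n$.

*The separation.* Put $K=m(R_n+1)$. We distinguish two cases.

If $\rho(x)\le2K$, apply Lemma 8 to each half, with $z$ equal to that half. After stage 4, every entry is within $e^{2K-T}\rho(x)$ of the mean of its half. The middle cut is clean provided that $e^{2K-T}\le\kappa/2$.

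If $\rho(x)>2K$, let $\mu$ be the minimum of the upper half. By Lemma 17, the lower half is at most $\mu+R_n$. Clip $x$ to $[\mu-K,\mu+K]$. This can only raise entries of the lower half and lower entries of the upper half, and it changes at least one entry. The sum of the clipped upper half therefore exceeds that of the clipped lower half by at least $K-mR_n=m$. So the clipped means differ by at least $1$. By Lemma 8, the middle cut is clean after stage 4 provided that $e^{-T}\sinh(2K)\le\frac12$.

A sufficiently large $T$, depending only on $f$ and $n$, satisfies both conditions. ∎
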